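\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\one}{\mathbf{1}}

\title{Sharp thresholds for spurious local minima\\ under response-dependent missing labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The PU-OMM estimator of Song, Raskutti and Willett learns the occurrence and the size of events when small events tend to go unrecorded. Its objective is non-convex, and is known to have a single local minimizer when the features are bounded and the detection rate $\lambda$ is exponentially large. We determine how large $\lambda$ has to be, including the leading constant, in two settings. For Gaussian features, spurious local minima of the population risk appear exactly when the strength of the magnitude signal passes $(c_*+o(1))(\log\lambda)^{3/2}$, for an explicit $c_*\approx0.79$. Below this level the truth is the only stationary point, for every occurrence parameter and dimension, even if almost all events are missed. Above it there can be a local minimum that reverses both regression effects. For arbitrary features and linear predictors bounded by $R$, the threshold is $\lambda=(\frac14+o(1))\sqrt R\,e^{3R/2}$. Just below it there can be exponentially many local minima, although almost no event is missed.
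\end{abstract}

\section{Introduction}
When a sensor overlooks small events, a recorded zero has two explanations. A satellite that reports no fire may be looking at a place where fires are rare, or at one where they are frequent and small. \citet{SRW} separate these explanations by fitting a logistic model for occurrence jointly with an exponential model for size. In their method, PU-OMM, an event of size $y$ is recorded with probability $1-e^{-\lambda y}$.

The resulting likelihood is not concave. Song et al.\ show that it still has a unique local optimum, which projected gradient descent finds, under a condition (their A4) that makes missed events extremely rare. With features of norm up to $C_X$ and a search ball of radius $r$, their proof requires $\lambda\gtrsim e^{(2+\sqrt2)rC_X}$. Their simulations succeed far outside this range, with Gaussian features and $\lambda=0.24$. This suggests that the condition might be unnecessary.

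We show that it cannot be removed, and we find how far it can be relaxed. The answer is exponential for the worst feature distribution and stretched-exponential, with exponent $2/3$, for Gaussian features.

\subsection{Related Work}
\noindent{\bf Positive-unlabeled (PU) likelihoods:} The closest results are Proposition 1 and Theorems 2 and 3 of \citet{SRW}. \citet{SR} and \citet{ZR} analyze stationary points of other PU likelihoods over restricted regions. \citet{KMZ} prove local convexity in a self-selection model. These works give sufficient conditions. We know of no earlier necessary condition for PU-OMM, nor of a landscape guarantee for it with Gaussian features.

\medskip\noindent{\bf Products of logistic functions:} In PU-OMM the probability of a nonzero record is a product of two logistic functions. \citet{FMRT} show that such a product determines its factors only up to exchange. \citet{TEY} study the same product, and also a sign flip caused by misspecification. Our model is correctly specified, and the recorded sizes break the exchange symmetry. The question is whether they do so strongly enough to remove every other mode.

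\medskip\noindent{\bf Non-convex landscapes:} We pass from population to sample as in \citet{MBM}. \citet{JZBWJ} exhibit bad local optima of a population likelihood for Gaussian mixtures. The device of multiplying local minima across orthogonal blocks is due to \citet{AHW}.

\subsection{Contributions}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The threshold for Gaussian features, with its constant (Theorem~\ref{t1}).
\item The threshold over all bounded problems, with its constant, and examples with exponentially many local minima (Theorem~\ref{t2}).
\item The corresponding success and failure of projected gradient descent in large samples (Corollary~\ref{cor}).
\end{enumerate}

\subsection{Notation}
Let $\sigma$ be the logistic function, $\nu$ the standard normal density and $y_\pm=\max(\pm y,0)$. For a probability $\pi$, put $\bar\pi=1-\pi$. The Euclidean norm is $\|\cdot\|$, and $\B_k(r)$ is the centered $\ell_k$ ball of radius $r$. The letters $c,C$ denote positive absolute constants that may change between lines.

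\section{Model and Algorithm}
\subsection{Problem Set-up}
Given $\x\in\R^p$, an event occurs with probability $\sigma(\x^\top\theta_0)$. Its size $Y$ is exponential with mean $e^{\x^\top\beta_0}$, and it is recorded with probability $1-e^{-\lambda Y}$, where $\lambda$ is known. We observe $Z=Y$ for a recorded event and $Z=0$ otherwise. For $\omega=(\beta,\theta)$ write
\[
L=\log\lambda,\quad a=L+\x^\top\beta,\quad b=\x^\top\theta,\quad \phi=\sigma(a),\quad \pi=\sigma(b),\quad q=\phi\pi .
\]
Thus $\phi$ is the probability that an event at $\x$ is detected. A subscript $0$ denotes the value at $\omega_0=(\beta_0,\theta_0)$, and $\Delta_a=a-a_0$, $\Delta_b=b-b_0$.

\subsection{Likelihood model and traps}
PU-OMM minimizes
\[
\Ln(\omega)=\frac1n\sum_{i=1}^n\Big[-\one\{z_i=0\}\log(1-q_i)+\one\{z_i>0\}\big(z_ie^{-\x_i^\top\beta}+\x_i^\top\beta-\log\pi_i\big)\Big]
\]
over a closed convex set $\Omega$. Since $\E[Z|\x]=q_0(1+\bar\phi_0)e^{\x^\top\beta_0}$ \citep[Lemma 1]{SRW}, the population risk is $\Rc(\omega)=\E K$, where
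\begin{equation}\label{K}
K=-(1-q_0)\log(1-q)-q_0\log\pi+q_0\x^\top\beta+q_0(1+\bar\phi_0)e^{-\Delta_a}.
\end{equation}
At each $\x$, the difference $K(\omega)-K(\omega_0)$ is a Kullback--Leibler divergence and vanishes only if $\Delta_a=\Delta_b=0$. Also $K\ge q_0(b_-+|\Delta_a|+\x^\top\beta_0)$, so $\Rc$ has bounded sublevel sets for Gaussian features.

A point $\omega\in\Omega$ is \emph{stationary} if $\langle\nabla\Rc(\omega),\omega'-\omega\rangle\ge0$ for all $\omega'\in\Omega$. A \emph{trap} is a bounded open set $O$ such that
\[
\omega_0\notin\overline O\qquad\text{and}\qquad\inf_{O\cap\Omega}\Rc<\inf_{\partial O\cap\Omega}\Rc .
\]
A trap contains a spurious local minimizer, and it survives uniformly small perturbations of $\Rc$.

\subsection{Algorithm}
Projected gradient descent (PGD) iterates $\omega^{j+1}=\mathcal P_\Omega(\omega^j-\eta\nabla\Ln(\omega^j))$.

\section{Theoretical Guarantees and Their Limits}
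We consider two alternative assumptions.

\begin{assumption}[Gaussian design]\label{aG}
$\x\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $\Omega=\R^{2p}$. The signal strength is $s=(\beta_0^\top\Sigma\beta_0)^{1/2}$.
\end{assumption}

\begin{assumption}[Bounded predictors]\label{aB}
$\x$ is bounded and $\E[\x\x^\top]\succ0$. The set $\Omega=\Omega_\beta\times\Omega_\theta$ is compact, convex and contains $\omega_0$. Almost surely, $|\x^\top\beta|\le R$ and $|\x^\top\theta|\le R$ on $\Omega$.
\end{assumption}

For $\tau>0$, let $\vartheta(\tau)$ minimize the strictly convex function $\vartheta\mapsto\int_{-\infty}^\tau\log(1+e^{\vartheta y})\nu(y)\,dy$. Define $c_*$ by
\begin{equation}\label{cstar}
\frac1{2c_*^2}=\sup_{\tau>0}\ \tau^2e^{-\tau^2/2}\log\big(1+e^{\tau\vartheta(\tau)}\big).
\end{equation}
The derivative and the value at $\vartheta=0$ give $0<\vartheta(\tau)\le C/\min(1,\tau)^2$, so $0<c_*<\infty$. A rough numerical evaluation, which no proof uses, gives $c_*\approx0.79$.

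\begin{theorem}\label{t1}
Let Assumption~\ref{aG} hold. For each $\varepsilon>0$ there is $\lambda_0$, depending only on $\varepsilon$, such that (i) and (ii) hold for $\lambda\ge\lambda_0$.
\begin{enumerate}
\item[(i)] If $s\le(c_*-\varepsilon)(\log\lambda)^{3/2}$, then for every $\theta_0$ the only stationary point of $\Rc$ is $\omega_0$.
\item[(ii)] If $s\ge(c_*+\varepsilon)(\log\lambda)^{3/2}$, then for every $\theta_0$ in a neighborhood of $-3\beta_0$ there is a trap on which $\beta^\top\Sigma\beta_0<0$ and $\theta^\top\Sigma\theta_0<0$.
\item[(iii)] The conclusion of (ii) holds for every $\lambda>0$ once $s\ge C\max(1,\log\lambda)^{3/2}$.
\end{enumerate}
\end{theorem}

The critical detection rate is therefore $\exp\{(1+o(1))(s/c_*)^{2/3}\}$. Inside the trap, the rule $\one\{\x^\top\theta>0\}$ predicts occurrence worse than a coin flip. By (iii), a signal of constant strength can produce such a trap at $\lambda=0.24$.

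Here is the intuition for the exponent. If $\theta_0=-3\beta_0$, the recorded events lie in a slab of width $L/s$. A fit can blame the zeros on one side on non-occurrence and those on the other side on non-detection, or it can do the reverse. To move between these fits, $\beta$ must cross the range $\|\beta\|\lesssim L$, where the zeros cost a constant. The recorded sizes reward the crossing by about $L(L/s)^2$. The two effects balance at $s\asymp L^{3/2}$. At this scale only a fraction $O(L^{-1/2})$ of events is recorded, so (i) covers problems in which almost all positive labels are missing.

\begin{theorem}\label{t2}
Let $\lambda_*(R)=\frac14\sqrt R\,e^{3R/2}$. For each $\varepsilon\in(0,1)$, parts (i) and (ii) hold for all sufficiently large $R$.
\begin{enumerate}
\item[(i)] If $\lambda\ge(1+\varepsilon)\lambda_*(R)$, then $\omega_0$ is the only stationary point in every problem satisfying Assumption~\ref{aB}.
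\item[(ii)] If $0<\lambda\le(1-\varepsilon)\lambda_*(R)$ and $4$ divides $p$, then some problem satisfying Assumption~\ref{aB}, with $\E\x=0$, has $2^{p/4}-1$ disjoint traps.
\item[(iii)] If $R\ge C$ and $1\le\lambda\le ce^{3R/2}$, then some problem with $p=3$, $\E\x=0$, $\|\x\|\le4$ and $\Omega=\R^6$ has a trap $O$. On $O\cup\{\omega_0\}$ we have $|\x^\top\beta|,|\x^\top\theta|\le R$ and $\|\omega\|\le CR$.
\item[(iv)] If $\omega_0\in\Omega=\B_2(r)$, $\|\x\|\le C_X$, $\E[\x\x^\top]\succ0$ and $\lambda\ge2e^{\sqrt2rC_X}$, then $\omega_0$ is the only stationary point.
\end{enumerate}
\end{theorem}

Just below $\lambda_*$, an event is missed with probability $O(e^{-R/2})$ at every feature vector and every feasible parameter. The construction in (ii) uses the boundary of $\Omega$. Part (iii) gives unconstrained local minima at the cost of a factor of order $\sqrt R$ in $\lambda$. For the Euclidean ball used by Song et al., (iii) and (iv) show that the critical value of $\log\lambda$ is of order $rC_X$.

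\begin{corollary}\label{cor}
Fix a problem. Almost surely, the following hold for all large $n$ and all small enough $\eta$.
\begin{enumerate}
\item[(a)] For every trap, there is a nonempty relatively open set of initial points from which PGD never leaves it.
\item[(b)] In Theorem~\ref{t2}(i) or (iv), with $\omega_0$ interior to $\Omega$, PGD converges geometrically to the unique minimizer of $\Ln$ from every initial point. In Theorem~\ref{t1}(i), the same holds for PGD on $\B_2(r)$ started in any given bounded set, if $r$ is large enough.
\end{enumerate}
\end{corollary}

All proofs are in the Supplementary Material.

\section{Discussion and Conclusion}
The fraction of missing labels does not decide whether PU-OMM can be trusted from an arbitrary start. With Gaussian features, failure requires a strong magnitude signal, and in our example the features that make events large also make them rare. In such applications it is sensible to restart from the sign-reversed fit and compare likelihoods.

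The lower bounds concern this objective, and do not rule out other efficient estimators. The population thresholds are uniform in $p$, but Corollary~\ref{cor} does not quantify the sample size. Theorem~\ref{t1} uses centered features without an intercept, as do the simulations of Song et al. We have not determined the threshold with an intercept, nor the best constant in the exponent for the Euclidean ball.

\newpage
\appendix
\begin{center}{\bfseries SUPPLEMENTARY MATERIAL}\end{center}
\section{Proofs}
\subsection{Derivatives of the risk}
Put
\[
S=\frac{q-q_0}{1-q},\qquad \kappa=\frac{\phi\bar\pi}{1-q}=\frac{\bar\pi}{\bar\pi+e^{-a}},\qquad g=\bar\kappa\phi,
\]
so that $\bar\kappa=\bar\phi/(1-q)$. Differentiating \eqref{K} in $a$ and $b$ gives
\begin{equation}\label{der}
K_a=S\bar\phi+q_0(1+\bar\phi\bar\phi_0)(1-e^{-\Delta_a}),\qquad K_b=S\bar\pi=(1-q_0)\kappa\pi-q_0\bar\pi .
\end{equation}
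We will use the elementary bounds
\begin{equation}\label{el}
\bar\kappa\le e^{-a}/\bar\pi\le2e^{b_+-a},\qquad g\le\min(1,e^a,2e^{b_+-a}),\qquad \kappa\ge\tfrac13\ \text{ if }a\ge b_+ .
\end{equation}
Define the nonnegative quantities
\[
A=q_0(1-e^{-\Delta_a})\Delta_a,\qquad \Psi=(\phi-\phi_0)\Delta_a,\qquad D=|\pi-\pi_0| .
\]

\begin{lemma}\label{l1}
At every $\x$,
\begin{align}
K_a\Delta_a&\ge A+\bar\kappa(q-q_0)\Delta_a\ge A-gD|\Delta_a|,\label{Pa}\\
K_b\Delta_b&\ge\tfrac12\kappa D|\Delta_b|-2(1+|\Delta_b|)\Psi.\label{Pb}
\end{align}
\end{lemma}
\begin{proof}
Insert $q-q_0=\phi(\pi-\pi_0)+\pi_0(\phi-\phi_0)$ in \eqref{der}. This gives \eqref{Pa}. It also gives $K_b\Delta_b=\kappa D|\Delta_b|+T$, where $T=\bar\pi\pi_0(\phi-\phi_0)\Delta_b/(1-q)$. We may assume $\Delta_b\ne0$. If $|\Delta_a|\ge1$, then $|T|\le\Psi|\Delta_b|$. Otherwise, the arithmetic-geometric mean inequality and $1-q\ge\bar\phi$ give
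\[
|T|\le\tfrac12\kappa D|\Delta_b|+\frac{(\phi-\phi_0)^2}{2\phi\bar\phi}\cdot\frac{\bar\pi\pi_0|\Delta_b|}{D}.
\]
The last factor equals $\Delta_b/(e^{\Delta_b}-1)\le1+|\Delta_b|$. Finally $|\phi-\phi_0|\le e\phi\bar\phi|\Delta_a|$, because $\log\sigma'$ is 1-Lipschitz.
\end{proof}

\subsection{Proof of Theorem 1(i)}
Suppose (i) fails. Then there is a sequence of problems with $L\to\infty$ and $s\le(c_*-\varepsilon)L^{3/2}$, each with a point $\omega\ne\omega_0$ at which
\[
\E[K_a\x]=\E[K_b\x]=0 .
\]
Whiten the features, project on the span of $\beta,\theta,\beta_0,\theta_0$, and add coordinates if needed. We may then assume $\x\sim N(0,I_4)$. We pass to subsequences freely. Write
\[
t=\|\theta\|,\quad t_0=\|\theta_0\|,\quad \delta=\|\beta-\beta_0\|,\quad N=\E D,\quad \zeta^2=\E[(1+\|\x\|)\Psi].
\]
Steps 1--4 show that $s\asymp L^{3/2}$. Steps 5 and 6 identify the constant.

\paragraph{Step 1: locating $\theta$.}
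By \eqref{der}, $K_bb\ge\frac12(\bar\pi_0\kappa b_++q_0b_-)-|b|\sigma(-|b|)$. Since $\E[K_bb]=0$,
\begin{equation}\label{rad}
\E[\bar\pi_0\kappa b_++q_0b_-]\le2\E[|b|\sigma(-|b|)]\le C/(1+t).
\end{equation}
We deduce that
\begin{equation}\label{dec}
\theta=k\theta_0+\bv\quad\text{with}\quad0\le k\le CL^{1/4},\quad\|\bv\|\le CL^{3/4}.
\end{equation}
Assume $t>0$. Choose coordinates with $\theta_0=t_0\e_1$ and $\theta=t(\e_1\cos\alpha+\e_2\sin\alpha)$, where $\sin\alpha\ge0$. Take $d=cL^{-1/2}$ with $sd\le L$. Given $(x_1,x_2)$ in the centered disc of radius $d$, we have $a_0\ge0$ with probability at least $1/2$. Hence the Lebesgue integral of $\pi_0b_-$ over this disc is at most $C/t$.

The sector $\{x_1\ge0\ge b\}$ contributes at least $ctd^3(1-\cos\alpha)$. Therefore
\[
\|\theta-t\e_1\|^2=2t^2(1-\cos\alpha)\le CL^{3/2}.
\]
If $\cos\alpha\le1/2$, this gives $t\le CL^{3/4}$. Otherwise let $h=\min(d/2,1/t_0)$. The rectangle $[-h,0]\times[-d/2,0]$ contributes at least $cth^2d$, so $t\le C(L^{3/4}+L^{1/4}t_0)$. In both cases \eqref{dec} follows.

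\paragraph{Step 2: integrating along rays.}
Let $m(\x)$ be the distance from $0$ to the interval with endpoints $b$ and $b_0$. For $\rho\in[2,4]$ we have $\sigma'(\rho y)\le4e^{-|y|}\sigma'(y)$. This and a change of variables give, for any $F\ge0$,
\begin{equation}\label{dil}
D(\rho\x)\le16e^{-m(\x)}D(\x),\qquad \E[(1+\|\x\|)F(\x)]\le C\,\E[e^{-\|\x\|^2}F(\rho\x)].
\end{equation}
Suppose $|b|>L/16$. By \eqref{dec}, either $|\x^\top\bv|\ge L/32$, or $kb_0$ has the sign of $b$ and modulus at least $L/32$. So $\|\x\|\ge cL^{1/4}$ or $m\ge cL^{3/4}$. Taking $\rho=2$ in \eqref{dil} gives
\begin{equation}\label{tail}
\E[(1+\|\x\|)D;\ |b|>L/8]\le Ce^{-c\sqrt L}N .
\end{equation}
Next fix $\x$ with $|b|\le L/16$. By \eqref{el},
\[
g(\rho\x)\le2\exp\{-\operatorname{dist}(L+\rho\x^\top\beta,[0,4b_+])\}.
\]
If $\x^\top\beta\in[-3L/4,-L/8]$, then $\int_2^4g(\rho\x)d\rho\le C(1+b_+)/L$ and $\kappa(\x)\ge1/3$. Otherwise this integral is at most $4e^{-L/4}$. For a cone $\mathcal C$, apply \eqref{dil} to $F=gD\one\{|b|\le L/8\}\one_{\mathcal C}$ and average over $\rho$. Together with \eqref{tail}, this yields
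\begin{equation}\label{ray}
L\,\E[\|\x\|gD;\mathcal C]\le C\,\E[\kappa(1+b_+)e^{-m}D;\mathcal C]+o(1)N .
\end{equation}

\paragraph{Step 3: the equation for $\theta$.}
The functions $D$ and $|b|$ are even, and $\kappa\ge1/3$ when $|b|\le L/8$ and $\x^\top\beta\ge0$. So \eqref{tail} gives $\E[\kappa D]\ge N/12$ for large $L$. Put $d_\theta=\|\theta-\theta_0\|$. We claim that
\begin{equation}\label{two}
c(1+d_\theta)N^2\le\E[\kappa D|\Delta_b|]\le4(1+d_\theta)\zeta^2 .
\end{equation}
The upper bound follows from \eqref{Pb} and $\E[K_b\Delta_b]=0$. Since $|\Delta_b|\ge4D$, the middle term is at least $4(\E[\kappa D])^2$. It is also at least $d_\theta(\E[\kappa D])^2/4$, because $\P(|\Delta_b|<hd_\theta)\le h$ for $h=\E[\kappa D]/2$. This proves \eqref{two}, and hence $N\le C\zeta$. In particular $\delta>0$, since otherwise $\zeta=N=0$ and $\omega=\omega_0$.

Let $W=\E[\kappa D\min(b_+,|\Delta_b|)]$. From $D\le\bar\pi_0+\bar\pi$ and \eqref{rad} we get $W\le C/(1+t)$. Fix a large absolute constant $C_1$. If $t_0\le C_1(1+t)$, multiplying this bound by the upper bound in \eqref{two} gives $W\le C\zeta$. If $t_0>C_1(1+t)$, then
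\[
N\ge c\,\P(|b|\le1,\ |b_0|\ge2)\ge c/(1+t),
\]
so $W\le CN\le C\zeta$ again. Since $b_+\le m+\min(b_+,|\Delta_b|)$, inequality \eqref{ray} now gives
\begin{equation}\label{adv}
L\,\E[\|\x\|gD]\le C(N+W)\le C\min(1,\zeta).
\end{equation}

\paragraph{Step 4: the equation for $\beta$.}
Let $\xi=\Delta_a/\delta$, a standard normal variable with $|\xi|\le\|\x\|$. Let $w=\min(1,L/s)\ge cL^{-1/2}$. The event $\{|\x^\top\beta_0|\le L,\ b_0\ge0\}$ has probability at least $w/3$, and $q_0\ge1/4$ on it. Moreover $\P(|\xi|\le w/6)\le w/6$ and $A\ge\frac12q_0\min(|\Delta_a|,\Delta_a^2)$. Combining these facts with $\E[K_a\Delta_a]=0$, \eqref{Pa} and \eqref{adv} gives
\begin{equation}\label{key}
cLw^2\min(1,w\delta)\le L\,\E A/\delta\le C\min(1,\zeta).
\end{equation}
To bound $\zeta$, note that for any vector $\gamma$,
\[
\E[(1+\|\x\|)^3\sigma'(L+\x^\top\gamma)]\le C\int\sigma'(L+\|\gamma\|y)(1+|y|)^3\nu(y)\,dy\le\frac C{\max(L,\|\gamma\|)} .
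\]
The bound $C/\|\gamma\|$ uses $\int\sigma'=1$. For the bound $C/L$, split at $y=-L/(2\|\gamma\|)$. To the left $(1+|y|)^3\nu(y)\le C\|\gamma\|/L$, and to the right $\sigma'\le e^{-L/2}$. Applying the estimate along the segment from $\beta_0$ to $\beta$ gives
\[
\zeta^2\le C\delta^2/L\ \text{ always},\qquad \zeta^2\le C\delta^2/s\ \text{ if }\delta\le s/2 .
\]
The first bound implies $\zeta\le Cw\delta$, so \eqref{key} forces $Lw^2\le C$. Thus $w=L/s$, and we may assume
\[
s/L^{3/2}\to c_0\in(0,c_*).
\]
If $w\delta$ stayed bounded, the second bound would give $\zeta=o(w\delta)$, contradicting \eqref{key}. Hence $w\delta\to\infty$, that is, $\delta^{-2}=o(1/L)$.

\paragraph{Step 5: the pull of the recorded sizes.}
Write $A/\delta=q_0\psi$ with $\psi=\xi(1-e^{-\delta\xi})$. By \eqref{key},
\[
\E q_0\le\P(|\xi|\le w)+C/(Lw)\to0 .
\]
On the other hand, $\pi_0(\x)+\pi_0(-\x)=1$ gives
\[
\E q_0\ge\tfrac12\E\sigma(L-|\x^\top\beta_0|)\ge(1-o(1))\nu(0)w .
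\]
Now $q_0\psi\ge wq_0-(w-\psi)_+$, and
\[
\E(w-\psi)_+\le\nu(0)w^2\int\big(1-y(1-e^{-w\delta y})\big)_+dy=(\tfrac12+o(1))\nu(0)w^2 .
\]
So $\E A/\delta\ge(\frac12-o(1))\nu(0)w^2$. The first inequality in \eqref{Pa} then yields
\begin{equation}\label{pull}
\liminf L\,\E[\bar\kappa(q_0-q)\xi]\ge\nu(0)/(2c_0^2).
\end{equation}

\paragraph{Step 6: the opposing pull of the zeros.}
We first show that $t$ is bounded. Where $\xi>0$, we have $\bar\kappa(q_0-q)\le\bar\kappa\bar\pi\phi_0\le e^{-\delta\xi}$. This region contributes $O(L/\delta^2)=o(1)$ to \eqref{pull}. Where $\xi<0$, the integrand is at most $\|\x\|gD\one\{\Delta_b>0\}$. On the cone $\{\Delta_b>0\}$ we have $D\le\pi\bar\pi_0$, so
\[
\kappa(1+b_+)D\le2\bar\pi_0\kappa b_++Ce^{-|b|}.
\]
By \eqref{ray} and \eqref{rad}, this region contributes at most $C/(1+t)+o(1)$. Hence $t$ is bounded, and we may assume $\theta\to\theta_\infty$.

By \eqref{el}, $\E[\bar\kappa q_0\xi]\le2\E[e^{b_+-\delta\xi}\xi_+]=O(\delta^{-2})$. Therefore \eqref{pull} implies
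\begin{equation}\label{pull2}
\liminf L\,\|\E[\bar\kappa q\,\x]\|\ge\nu(0)/(2c_0^2).
\end{equation}
Rotate so that $\beta=-(L/\tau)\e_1$, which gives $a=L(1-x_1/\tau)$. Along a further subsequence, $\theta$ still converges and $\tau\to\tau_\infty\in[0,\infty]$. Then $\kappa\to\one\{x_1<\tau_\infty\}$ almost everywhere. Since $\E q_0\to0$, the equation $\E[K_b\x]=0$ becomes
\begin{equation}\label{lim}
\E[\one\{x_1<\tau_\infty\}\sigma(\x^\top\theta_\infty)\x]=0 .
\end{equation}
Its first coordinate rules out $\tau_\infty=0$. Changing variables from $x_1$ to $a$,
\[
L\,\E[\bar\kappa q\,\x]=\tau\int\nu(x_1)\,\E[\bar\kappa q\,\x\mid x_1]\,da,\qquad x_1=\tau(1-a/L),
\]
where $\bar\kappa q\le2e^{b_+-|a|}$. The region $a\ge L/2$ contributes $O(Le^{-L/2})$. Elsewhere $x_1\ge\tau/2$. So if $\tau_\infty=\infty$, the expression tends to zero, contrary to \eqref{pull2}.

Thus $0<\tau_\infty<\infty$. The function
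\begin{equation}\label{H}
H_\tau(\theta)=\E[\one\{x_1<\tau\}\log(1+e^{\x^\top\theta})]
\end{equation}
is strictly convex, with critical point $\vartheta(\tau)\e_1$. So \eqref{lim} says that $\theta_\infty=\vartheta(\tau_\infty)\e_1$. Since $\bar\kappa q=-\partial_a\log(1-q)$, we have $\int\bar\kappa q\,da=\log(1+e^b)$ for fixed $b$. Dominated convergence gives
\[
L\,\E[\bar\kappa q\,\x]\to\tau_\infty^2\nu(\tau_\infty)\log\big(1+e^{\tau_\infty\vartheta(\tau_\infty)}\big)\e_1 .
\]
By \eqref{cstar}, this limit has norm at most $\nu(0)/(2c_*^2)$. As $c_0<c_*$, this contradicts \eqref{pull2}. \qed

\subsection{Proof of Theorem 1(ii) and (iii)}
Take $\Sigma=I$, $\beta_0=s\e_1$ and $\theta_0=-3s\e_1$, with $s\ge1$. It suffices to find a trap whose closure lies in $Q=\{\beta_1<0<\theta_1\}$, because continuity then covers nearby $\theta_0$. Let $\beta_\perp,\theta_\perp$ be the components orthogonal to $\e_1$. Let $\Rc_1,\dots,\Rc_4$ be the expectations of the four terms of \eqref{K}.

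Put $\Lambda=\max(1,L)$, $\mu=\min(1,\lambda)$ and $y=sx_1$. The density of $y$ is at most $1/s$, and
\begin{equation}\label{q0}
q_0=\sigma(L+y)\sigma(-3y)\le e\mu\exp\{-(y+\Lambda)_--2y_+\}.
\end{equation}
In particular $\E q_0\le C\mu\Lambda/s$. Restricting to $0\le y\le1$ gives
\begin{equation}\label{R4}
\Rc_4\ge c\mu\,e^{\|\beta_\perp\|^2/2}/s\qquad\text{if }\beta_1\le0 .
\end{equation}
By \eqref{q0}, we also have $\Rc_4\le C\mu/s$ if $\beta_\perp=0$ and $-s/2\le\beta_1\le0$.

\paragraph{Part (iii).}
Consider the point $\beta=-\frac12\Lambda^{-1/2}s\e_1$, $\theta=\Lambda^{-3/2}s\e_1$ of $Q$. By \eqref{q0}, $\Rc_2+\Rc_3+\Rc_4\le C\mu\Lambda^{3/2}/s$ there. If $L\le1$, then $-\log(1-q)\le e^a\pi\le\lambda e^{-|y|/2}$. If $L>1$, bound $-\log(1-q)$ by $e^b$ for $y\le2L^{3/2}$ and by $e^a$ for larger $y$. Integrating, in both cases the risk at this point is at most
\[
h:=C_2\,\mu\Lambda^{3/2}/s
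\]
for an absolute constant $C_2$.

We claim that $\Rc>2h$ on $\partial Q$. Suppose instead that $\beta_1\le0\le\theta_1$, $\beta_1\theta_1=0$ and $\Rc\le2h$. For $y\ge0$ we have $q_0(y)/q_0(-y)\le e^{2y-3y}\le1$. So $\Rc_3=\beta_1\E[q_0x_1]\ge0$, and all four terms are nonnegative. Then \eqref{R4} gives $\|\beta_\perp\|\le C\Lambda$. Consequently the event
\[
\{|\x^\top\beta_\perp|\le\Lambda,\ \ \x^\top\theta_\perp\ge0,\ \ \beta_1x_1\ge0,\ \ \theta_1x_1\ge0\}
\]
has probability at least $c$. On it, $q\ge\frac12\sigma(L-\Lambda)\ge c\mu$. Hence
\[
\Rc_1\ge\E q-\E q_0\ge c\mu-C\mu\Lambda/s .
\]
This exceeds $2h$ when $s\ge C\Lambda^{3/2}$, proving the claim. The set $Q\cap\{\Rc<2h\}$ is bounded, and is therefore the required trap.

\paragraph{Part (ii).}
Suppose (ii) fails along a sequence with $L\to\infty$. By (iii), we may assume $s/L^{3/2}\to c_0\in(c_*,\infty)$. Write $\beta_1=-L/\tau$. Substituting $x_1=Lz/s$ gives $\E[q_0x_1]\sim-\nu(0)L^2/(2s^2)$. Also $q_0\to0$ almost everywhere, and $\phi\to\one\{x_1<\tau\}$ when $\|\beta_\perp\|\le\sqrt L$. With $H_\tau$ as in \eqref{H}, dominated convergence yields
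\[
\Rc_1+\Rc_2+\Rc_3\to\mathcal H(\tau,\theta):=H_\tau(\theta)+\frac{\nu(0)}{2c_0^2\tau}.
\]
The convergence is uniform over $\tau$ in compact subsets of $(0,\infty)$, bounded $\theta$, $\|\beta_\perp\|\le\sqrt L$ and $p$. Indeed, the expectations involve at most three directions, and the argument applies along any convergent sequence of $(\tau,\theta)$.

Since $c_0>c_*$, \eqref{cstar} provides $\tau_1$ with $\partial_\tau\mathcal H(\tau_1,\vartheta(\tau_1)\e_1)>0$. Moreover $\mathcal H\to\infty$ as $\tau\to0$. So the minimizers of $\mathcal H$ on $(0,\tau_1]\times\R^p$ form a nonempty compact set, on which $\tau<\tau_1$ and $\theta=\vartheta(\tau)\e_1$. Let $O'$ be a small neighborhood of this set, with $0<\tau<\tau_1$ and $\theta_1>0$ on its closure. On $\partial O'$, the function $\mathcal H$ exceeds its minimum by a positive amount independent of $p$.

Let $O=\{(\tau,\theta)\in O',\ \|\beta_\perp\|<\sqrt L\}$. We have $\Rc_4\ge0$ everywhere, $\Rc_4\to0$ where $\beta_\perp=0$, and $\Rc_4\to\infty$ where $\|\beta_\perp\|=\sqrt L$, by \eqref{R4}. So $O$ is eventually a trap with closure in $Q$, a contradiction. \qed

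\subsection{Proof of Theorem 2(i) and (iv)}
Song et al.\ bound $\langle\nabla\Rc(\omega),\omega-\omega_0\rangle$ from below. We follow that strategy, but weight the two blocks differently. Let $U=e^R/\lambda$ and
\[
w_-=\tfrac U4\{1+\log(1+U+Ue^R)\},\qquad w_+=\frac2{U(1+e^R)} .
\]
The ratio $w_-/w_+$ increases with $U$, and it tends to $(1+\varepsilon)^{-2}$ at $\lambda=(1+\varepsilon)\lambda_*(R)$. So in (i) we can choose $w\in(w_-,w_+)$. We show that
\begin{equation}\label{cert}
wK_a\Delta_a+K_b\Delta_b\ \ge\ wA+wS\bar\phi\Delta_a+S\bar\pi\Delta_b\ >\ 0\quad\text{unless }\Delta_a=\Delta_b=0 .
\end{equation}
This proves (i), because a stationary point on a product set satisfies $\E[K_a\Delta_a]\le0$ and $\E[K_b\Delta_b]\le0$.

The first inequality in \eqref{cert} is \eqref{Pa}. For the second, put $u=e^{-a}$, $v=e^{-b}$ and $h=(1+u)(1+v)-1$. Then $u,u_0\le U$ and $S=q_0(h_0-h)/h$. The claim is clear if $S\Delta_a\ge0$ and $S\Delta_b\ge0$. Since $q$ increases in both $a$ and $b$, three cases remain.

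\emph{Case 1: $S>0$ and $\Delta_b<0<\Delta_a$.} Put $y=(v-v_0)/(1+v_0)$. Then
\[
0<h_0-h\le(1+v_0)(u_0-u-y),\quad h\ge(1+v_0)(u+y),\quad \bar\pi|\Delta_b|\le y(1+|\Delta_b|).
\]
In particular $y<U$, so $|\Delta_b|=\log(1+y+y/v_0)\le\log(1+U+Ue^R)$. Furthermore,
\[
\frac{y(u_0-u-y)}{u+y}\le(\sqrt{u_0}-\sqrt u)^2=u_0(1-e^{-\Delta_a})\tanh(\Delta_a/4).
\]
Hence $|S\bar\pi\Delta_b|\le w_-A<wA$.

\emph{Case 2: $S<0$ and $\Delta_a<0<\Delta_b$.} Put $y=(v_0-v)/(1+v)$. Then $h-h_0\le(1+v)(u-u_0-y)$, $h\ge u(1+v)$ and $\bar\pi\Delta_b\le y$. Hence
\[
|S\bar\pi\Delta_b|\le q_0\frac{(u-u_0)^2}{4u}\le\tfrac U4q_0\Delta_a^2\le\tfrac U4A<wA .
\]

\emph{Case 3: $S\Delta_a<0<S\Delta_b$.} Here $|h-h_0|\le(1+u)|v-v_0|$ and $h\ge u(1+v)$, so $|S|\bar\phi\le q_0|\pi/\pi_0-1|$. We are done if $|S\bar\phi\Delta_a|\le A$. Otherwise $|e^{-\Delta_a}-1|<|\pi/\pi_0-1|$. The two differences have the same sign, so $|\Delta_a|<|\log(\pi/\pi_0)|$. Since $\sigma$ is increasing and log-concave,
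\[
\frac{\log(\pi/\pi_0)}{\bar\pi\Delta_b}=\int_0^1\frac{\sigma(-b+z\Delta_b)}{\sigma(-b)}dz\le\int_0^1\frac{\sigma(-R+2Rz)}{\sigma(-R)}dz=\frac{1+e^R}2 .
\]
As $\bar\phi\le U$ and $w<w_+$, we get $w\bar\phi|\Delta_a|<\bar\pi|\Delta_b|$. This proves \eqref{cert}.

For (iv), take $R=rC_X$ and $w=1$. With this weight, \eqref{cert} excludes other stationary points on any convex set. Cases 1 and 2 apply, because $U\le\frac12e^{-(\sqrt2-1)R}$ implies $w_-<1$. In Case 3, use $|\Delta_a|<|\log(\pi/\pi_0)|\le|\Delta_b|$ together with
\[
\bar\phi/\bar\pi\le e^{-a}(1+e^b)\le2e^{\sqrt2R}/\lambda\le1. \tag*{\qed}
\]

\subsection{Proof of Theorem 2(ii) and (iii)}
The next lemma lets us build traps in a low-dimensional slice.

\begin{lemma}\label{l2}
Let $f$ be a positively weighted sum of $K$ over finitely many feature vectors. Fix finitely many further vectors, called anchors. Let $\Omega'$ be the set of $\omega\in\Omega$ with $\Delta_a=\Delta_b=0$ at every anchor. If $O$ is a trap for $f$ on $\Omega'$, then it is a trap on $\Omega$ for some mean-zero design with nonsingular covariance. This design is supported on the given vectors, the anchors, and points arbitrarily close to $0$.
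\end{lemma}
\begin{proof}
Replace $K$ by $K(\omega)-K(\omega_0)\ge0$, and give each anchor weight $M$. The values on $\Omega'$ do not change. By compactness, the infimum over $\partial O\cap\Omega$ increases to $\inf_{\partial O\cap\Omega'}f$ as $M\to\infty$. Fix $M$ for which $O$ is a trap on $\Omega$.

Let $\bv$ be the weighted sum of all vectors used so far. Add weight $M'$ at $-\bv/M'$ and unit weights at all $\pm\e_j/M'$. The divergence is $O(\|\x\|^2)$ near $\x=0$, uniformly on $\overline O$, so the risk there changes by $O(1/M')$. Take $M'$ large and normalize.
\end{proof}

\paragraph{Part (ii).}
First let $p=4$, $\Omega=\B_1(R)\times\B_1(R)$, $\omega_0=(R\e_3,R\e_4)$ and $\omega=(R\e_1,R\e_2)$. Then $R\x=(\x^\top\beta,b,\x^\top\beta_0,b_0)$, and the predictors are bounded by $R$ on $\Omega$ whenever $\|\x\|_\infty\le1$.

Let $U=e^R/\lambda\ge4e^{-R/2}R^{-1/2}/(1-\varepsilon)$ and $\alpha=U/(1+U)$. Put $d=R-\sqrt R$ if $U\le1$, and $d=R/3$ otherwise. Define
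\[
R\x^{(1)}=(-R,\ R,\ d-R,\ -R),\qquad R\x^{(2)}=(R^{-1}-R,\ \log(2R/\alpha),\ -R,\ R).
\]
Let $w_j$ be the value of $|K_b\Delta_b|/|K_a\Delta_a|$ at $\x^{(j)}$. The asymptotics below are for $R\to\infty$, uniformly in $\lambda$.

At $\x^{(1)}$ we have $\kappa\le e^{-R}/U\to0$ and $q_0e^d/q\le e^{d-R}\min(1+U,e^d)\to0$. So \eqref{der} gives $K_a\sim S\alpha\sim q$ and $K_b\sim Se^{-R}$. Thus
\[
K_a\Delta_a<0<K_b\Delta_b,\qquad w_1\sim\frac{2Re^{-R}}{\alpha d}.
\]
At $\x^{(2)}$ we have $\log(q/q_0)\sim\alpha/(2R)$ and $1-q\sim\alpha$, so $S\sim q_0/(2R)$. Hence $K_b\sim q_0\alpha/(4R^2)$ and $K_a\sim q_0(1+\alpha/2+\alpha^2)/R$. Also $-\Delta_b\ge R/2-O(\log R)$. Thus
\[
K_b\Delta_b<0<K_a\Delta_a,\qquad w_2\ge(1-o(1))\frac{\alpha R}{8(1+2\alpha)} .
\]
Since $\alpha^2/(1+2\alpha)$ is increasing, both choices of $d$ give
\[
\frac{w_2}{w_1}\ge(1-o(1))\frac{d\,e^R\alpha^2}{16(1+2\alpha)}\ge(1-\varepsilon)^{-2}-o(1)>1 .
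\]
Weight the two points so that their weighted values of $|K_a\Delta_a|$ are $k$ and $1$, where $1<k<w_2/w_1$. The weighted sums of $K_a\Delta_a$ and $K_b\Delta_b$ are then $1-k<0$ and $kw_1-w_2<0$.

With anchors $\e_1+\e_3$ and $\e_2+\e_4$, the set $\Omega'$ is the product of the segments $[\beta_0,\beta]$ and $[\theta_0,\theta]$. Both inward derivatives of $f$ at the corner $\omega$ are positive. So a small ball around $\omega$ is a trap on $\Omega'$, and Lemma~\ref{l2} applies.

For general $p$, place this design in a uniformly chosen block of four coordinates, and take the product of the search regions. The risk is an average of $p/4$ functions of separate variables. In each block choose either the trap or a small ball around the truth. Every choice that uses the trap at least once gives a trap.

\paragraph{Part (iii).}
Let $0\le L\le3R/2$. Give weight $1/6$ to $\e_1+3\e_3$ and weight $1$ to $\e_2-\e_3$. Use the anchors $\e_1,\e_2$, and set
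\[
\beta_0=(R/2-L,\ R/2-L,\ 0),\qquad\theta_0=(\log100-R/2,\ R,\ 0).
\]
Parametrize $\Omega'$ by $\beta_3=-\xi$ and $\theta_3=R/2+\log y$. With $V=e^{-R/2}$, the pair $(e^{-a},e^{-b})$ equals $(Ve^{3\xi},V^2/(100y^3))$ at the first point and $(Ve^{-\xi},Vy)$ at the second. By \eqref{der}, as $R\to\infty$,
\[
\partial_\xi f\to\tfrac12-e^{-\xi},\qquad \frac yV\,\partial_yf\to\frac{e^{-3\xi}}{200y^3}-y\Big(\frac1{e^{-\xi}+y}-1\Big),
\]
uniformly in $L$ and locally uniformly in $(\xi,y)$. At $\xi=\log2$, the second limit is $\frac1{25}-\frac1{12}<0$ for $y=1/4$ and is positive for $y=1$. So for large $R$, the outward derivative of $f$ is positive on every side of a fixed rectangle $|\xi-\log2|\le c$, $1/4\le y\le1$.

Let $O$ be the product of the open rectangle with a unit box around the true values of the other four coordinates. This is a trap on $\Omega'$, and Lemma~\ref{l2} applies. On $O\cup\{\omega_0\}$, all coordinates and predictors are at most $R+C$ in modulus. Replacing $R$ by $R-C$ finishes the proof. \qed

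\subsection{Proof of Corollary 1}
On compact sets, the loss and its first two derivatives have integrable envelopes. By the uniform law of large numbers, $\Ln\to\Rc$ in $C^2$ on compact sets, almost surely. Take $\eta$ below the reciprocal of a Lipschitz constant of $\nabla\Ln$ on a large ball. The descent lemma then gives $\Ln\le\Ln(\omega^j)$ on the whole segment $[\omega^j,\omega^{j+1}]$. Moreover, every limit point of PGD is stationary \citep[Theorem 10.15]{Beck}.

(a) A trap $O$ for $\Rc$ is eventually a trap for $\Ln$. If $\omega^0\in O\cap\Omega$ and $\Ln(\omega^0)<\inf_{\partial O\cap\Omega}\Ln$, then no segment of the path meets $\partial O$.

(b) By \eqref{der}, the Hessian of $\Rc$ at $\omega_0$ has the positive definite quadratic form
\[
(\bv_1,\bv_2)\mapsto\E\Big[\frac{q_0}{1-q_0}(\bar\phi_0\x^\top\bv_1+\bar\pi_0\x^\top\bv_2)^2+q_0(1+\bar\phi_0^2)(\x^\top\bv_1)^2\Big].
\]
So $\Ln$ is eventually strongly convex on a fixed ball around $\omega_0$. Limits of stationary points of $\Ln$ are stationary for $\Rc$. Hence all stationary points of $\Ln$ eventually lie in this ball, and there is exactly one. PGD converges to it, and is a contraction near it.

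In the Gaussian case, choose $r$ so that the minimum of $\Rc$ on $\partial\B_2(r)$ exceeds its supremum over the initial set. The iterates then stay away from the sphere, and the same argument applies to the zeros of $\nabla\Ln$ in $\B_2(r)$. \qed

\end{document}
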